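# When Can a Windowed Recurrence Be Computed in Constant Time?

Claude

*Autonomous unpublished manuscript*

### The Semialgebraic Case

**Abstract.** We characterize the semialgebraic windowed recurrences that can be computed at constant cost per output. Each window has its own initial value, and algorithms work with exact real numbers and finitely many unit-cost semialgebraic operations. A zero-error randomized algorithm of constant expected cost exists if and only if, in every input sequence, most composites of consecutive updates have bounded description complexity. If at least one update is a bijection, this is equivalent to the existence of a finite-dimensional representation of function composition. That gives a converse to the meta-algorithm of Maslen and Rockmore. Without the bijection the converse can fail. The lower bounds come from a direct sum theorem for semialgebraic functions.

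## 1 Introduction

Some recurrences are as cheap to slide along a data stream as a sum is, and others appear not to be. Maslen and Rockmore [1] explain the cheap ones through a single mechanism. If composites of the update functions can be stored in a fixed amount of data, and handled by procedures `lift`, `compose` and `apply`, then each window costs a constant number of operations, whatever its length.

They also exhibit two recurrences, "sum of max" and "max of a linear recurrence", for which the search for such data fails. This raises a basic question. When the mechanism is unavailable, could some other algorithm still achieve constant cost?

We answer this question for every *semialgebraic* recurrence. These are the recurrences on finitely many real variables built from arithmetic, roots, max, min, case distinctions and missing values. As in the definition of [1], each window has its own initial value, and we count exact operations on real numbers. There are three main results.

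- **A converse to the meta-algorithm** (Theorem 4.4). Suppose some update is a bijection, as happens when missing data may be skipped. Then constant cost is possible if and only if there is a finite-dimensional representation of function composition. So any constant-cost algorithm, even an offline randomized one, implies a deterministic streaming algorithm of bounded latency and a parallel algorithm of logarithmic depth.

- **A characterization for all semialgebraic recurrences** (Theorem 5.2). Constant expected cost, with zero error, is possible if and only if *most* composites in every sequence have bounded description complexity. The upper bound uses a new algorithm in which `compose` is allowed to fail. It covers recurrences that have no finite-dimensional representation.

- **A direct sum theorem** (Theorem 3.2). Evaluating semialgebraic functions $f_1,\dots,f_N$ of a fixed number of variables at independent arguments takes $\Omega(\sum_i\log \operatorname{cx}(f_i))-O(N)$ operations, where $\operatorname{cx}$ is description complexity.

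The constants in the new algorithm are enormous, and we make no claim that it is practical.

### Guide to the Reader

**Sections 2–3: Lower Bounds.** We fix the model of computation and prove the direct sum theorem.

**Section 4: Representations.** We prove the converse. We also treat fixed initial values and nonassociative sliding window products, under stronger invertibility assumptions.

**Section 5: The Hub Algorithm.** We prove the general characterization.

**Sections 6–7: Examples and Related Work.** These include lower bounds for the two counter-examples of [1].

## 2 Semialgebraic Windowed Recurrences

### 2.1 Definitions

A set $Z\subseteq\mathbb R^m$ is *semialgebraic* if membership in it is determined by the signs of finitely many real polynomials. A function is semialgebraic if its graph is.

**Definition 2.1 (Windowed Recurrence).** A *semialgebraic set action* is a semialgebraic function $\bullet\colon A\times X\to X$, where $A$ and $X$ are nonempty semialgebraic sets. We call the elements of $A$ *letters*, and write $\operatorname{Left}_a(x)=a\bullet x$. For a word $a_1,\dots,a_N$ and *positions* $0\le p<q\le N$, define the *composite*
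$$F_{p,q}=\operatorname{Left}_{a_q}\circ\dots\circ\operatorname{Left}_{a_{p+1}}.$$
The *windowed recurrence of length $n$* with initial values $x_0,x_1,\ldots\in X$ is
$$y_i=F_{i-n,i}(x_{i-n}),\qquad n\le i\le N.$$

The start-up values $y_1,\dots,y_{n-1}$ of [1] cost $O(n)$ in total, and we ignore them. An undefined value is modeled by an isolated point of $A$ or $X$.

**Definition 2.2 (Complexity).** The *complexity* $\operatorname{cx}(Z)$ of a semialgebraic set is the least integer $K\ge2$ such that membership in $Z$ is determined by the signs of $K$ polynomials of degree at most $K$. The complexity of a function is that of its graph.

**Definition 2.3 (Constant Cost).** Fix a finite set of semialgebraic functions, called *primitives*. An *algorithm* is a computation tree in which each step does one of three things:

1. applies a primitive to inputs, earlier results or real constants;
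2. branches on the sign of a value;
3. tosses a fair coin.

Its output must always be correct. Its *cost* is the maximum, over inputs, of the expected number of steps. An action has *constant cost* if, for some finite set of primitives, its windowed recurrences have algorithms of cost $O(N)$, uniformly in $n\le N$.

**Remarks.**

1. Each primitive can be evaluated by a bounded program using arithmetic, sign tests and real roots of polynomials of bounded degree.
2. Our lower bounds allow a different tree for each $n$ and $N$, and do not charge for bookkeeping. Our upper bounds are uniform, and their bookkeeping is linear on a random access machine.

### 2.2 Notes on Conventions

Logarithms are to base 2. We write $\overline Z$ for Euclidean closure, and set $\dim\emptyset=-1$. For nonempty semialgebraic $Z$, let $V(Z)$ be the union of the top-dimensional components of its complex Zariski closure. Its dimension is $\dim Z$.

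We use the following standard facts. In (F1)–(F3) the number of variables is fixed.

- **(F1)** $K$ polynomials of degree at most $K$ realize $K^{O(1)}$ sign vectors [2, Ch. 7].
- **(F2)** A set defined by a fixed first-order formula from sets of complexity at most $K$ has complexity $K^{O(1)}$ [2, Ch. 14]. This applies in particular to the composite of two functions.
- **(F3)** Given two subsets of $\mathbb R^m$ of complexity at most $K$, there is a partition of $\mathbb R^m$ into $K^{O(1)}$ cells, of complexity $K^{O(1)}$, such that both sets are unions of cells. Each cell is semialgebraically homeomorphic to some $\mathbb R^j$ [2, Chs. 5, 11].
- **(F4)** If $Z\ne\emptyset$ then $\dim(\overline Z\setminus Z)<\dim Z$. Removing a semialgebraic set of dimension at most $j-2$ does not disconnect $\mathbb R^j$ [3].
- **(F5)** For equidimensional affine complex varieties, $\deg(V\times V')=\deg V\cdot\deg V'$, and $V$ is cut out by polynomials of degree at most $\deg V$ [4]. Summing squares shows that the real points of $V$ have complexity at most $2\deg V$.
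- **(F6)** A semialgebraic equivalence relation has a semialgebraic set of representatives [3, Ch. 6].

## 3 A Direct Sum Theorem

An algorithm may share work between windows in any way, so its total cost does not obviously say anything about an individual composite. This section shows that it does. It is convenient to allow nondeterminism.

**Definition 3.1 (Verifier).** A *verifier of length $T$* for a function is a computation tree of depth at most $T$ that may also guess real numbers and may give up. On every valid input some run must produce an output, and every output produced must be correct.

An algorithm of cost $T$ yields a verifier of length $T$: guess the coins, and give up after $T$ steps.

**Theorem 3.2 (Direct Sum).** *Fix a nonempty semialgebraic set $X$ and a finite set of primitives. There is a constant $C$ with the following property. If $f_1,\dots,f_N\colon X\to X$ are semialgebraic, and $(x_1,\dots,x_N)\mapsto(f_1(x_1),\dots,f_N(x_N))$ has a verifier of length $T$, then*
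$$\sum_{i=1}^N\log\operatorname{cx}(f_i)\le C\,(T+N).$$

A function can be complicated because it has high degree, because it has many pieces, or because of its behavior on a set of small dimension. The next lemma will detect all three.

### 3.1 The Degree of a Common Boundary

**Definition 3.3 (Weight).** Fix an integer $m_0$. A *constraint* says that a tuple of at most $m_0$ real variables lies in a given semialgebraic set $Z$. Its weight is $\log\operatorname{cx}(Z)$. A set $E\subseteq\mathbb R^M$ has *weight at most $W$* if it is a union of at most $2^W$ sets, each a coordinate projection of the solution set of a system of constraints of total weight at most $W$.

**Lemma 3.4.** *Suppose $E,E'\subseteq\mathbb R^M$ have weight at most $W$, and $B=\overline E\cap\overline{E'}$ is nonempty. Then $\deg V(B)\le2^{O(W+M)}$, where the constant depends only on $m_0$.*

*Proof.* Let $J=\dim B$, and choose generic real linear maps $\sigma\colon\mathbb C^M\to\mathbb C^J$ and $\tau\colon\mathbb C^M\to\mathbb C$. Then $\sigma$ has finite fibers on $B$, by Noether normalization. Also, for $s$ in a dense Zariski open set, $\tau$ takes $\deg V(B)$ distinct values on $V(B)\cap\sigma^{-1}(s)$. It therefore suffices to find a nonzero polynomial $H(s,t)$ with
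$$\deg_tH\le2^{O(W+M)},\qquad H(\sigma p,\tau p)=0\quad\text{for all }p\in B.\tag{1}$$

**Step 1: Remove the inequalities.** Consider a constraint of complexity $K$, with polynomials $g_1,\dots,g_K$. For each realizable sign vector $e$ that it allows, introduce a variable $u$ and put
$$q=\sum_{e_\nu=0}g_\nu^2+\Bigl(u\prod_{e_\nu\neq0}g_\nu-1\Bigr)^2 .$$
The points of $\{q=0\}$ with sign vector $e$ form an open and closed subset of $\{q=0\}$. This subset projects onto the set where the signs are $e$.

Choose a system for $E$ in variables $x\in\mathbb R^M$, a system for $E'$ in variables $x'\in\mathbb R^M$, with disjoint auxiliary variables, and a sign vector for every constraint. By (F1) there are $2^{O(W)}$ choices. Each gives a polynomial $Q=\sum q\ge0$ and an open and closed subset $Y$ of $\{Q=0\}$. The projections of these sets $Y$ to $(x,x')$ have union $E\times E'$.

Fix one choice, and list all its variables, including $x$ and $x'$, as $\xi_1,\xi_2,\dots$. Let $d_l$ be the least even integer that is at least 4 and exceeds the degree of every summand $q$ involving $\xi_l$. Each $q$ has degree at most $2K^2+2$ and involves at most $m_0+1$ variables. Hence
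$$D=\prod_l(d_l-1)\le2^{O(W+M)}.$$

**Step 2: Eliminate.** For parameters $s,\alpha,\beta$, put
$$g=|x-x'|^2+|\sigma x-s|^2,\qquad \varphi=g+\alpha\sum_l\xi_l^{d_l},\qquad P=Q+\beta\varphi .$$
Grade the variables by giving $\xi_l$ degree $1/d_l$. Every monomial of $Q$ and $g$ then has degree less than 1. So $\partial P/\partial\xi_l$ equals $\alpha\beta d_l\xi_l^{d_l-1}$ plus terms of lower degree.

Let $R=\mathbb R[s,\alpha^{\pm1},\beta^{\pm1}]$. The quotient of $R[\xi]$ by these derivatives is generated, as an $R$-module, by the $D$ monomials whose $\xi_l$-exponents are below $d_l-1$. By the Cayley–Hamilton theorem, $\tau x$ satisfies a monic equation of degree $D$ in this quotient. Clearing denominators gives a nonzero polynomial $G(s,\alpha,\beta,t)$, of degree $D$ in $t$. When $\alpha\beta\ne0$, it vanishes at $t=\tau x$ for every critical point of $P$.

Divide $G$ by the largest power of $\beta$ that divides it, and set $\beta=0$. Call the result $G_1$. Do the same to $G_1$ with $\alpha$, and call the result $H_Y(s,t)$. This is nonzero and has degree at most $D$ in $t$.

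**Step 3: Locate critical points.** Let $p\in B$ and $s=\sigma p$. Choose $Y$ whose projection has $(p,p)$ in its closure. Take $\rho>0$ so small that $p$ is the only point of $B\cap\sigma^{-1}(s)$ within distance $\rho$ of $p$.

There is $\mu>0$ such that $g\ge\mu$ at every point of $Y$ with $|x-p|=\rho$. Otherwise a limit of such points $x$ would lie in $B\cap\sigma^{-1}(s)$. On the other hand, some $\xi^0\in Y$ has $|x-p|<\rho$ and $g<\mu$. Thus $\varphi(\xi^0)<\mu$ for every sufficiently small $\alpha>0$.

Fix such an $\alpha$. The set
$$Y_1=\{\xi\in Y:\ |x-p|\le\rho,\ \varphi(\xi)\le\varphi(\xi^0)\}$$
is compact, and $|x-p|<\rho$ on it. Choose a compact neighborhood $U$ of $Y_1$ on which $|x-p|<\rho$, and such that $U\cap\{Q=0\}\subseteq Y$.

A minimizer of $P$ on $U$ satisfies $Q\le\beta\varphi(\xi^0)$ and $\varphi\le\varphi(\xi^0)$. As $\beta\to0^+$, the minimizers therefore accumulate only in $Y_1$. For small $\beta$ they are interior to $U$, and so are critical points of $P$.

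Letting $\beta\to0$ gives $G_1(s,\alpha,\tau x)=0$ for some $x$ with $|x-p|\le\rho$. Letting $\alpha\to0$, and then $\rho\to0$, gives $H_Y(\sigma p,\tau p)=0$. Hence $H=\prod_YH_Y$ satisfies (1). ∎

### 3.2 Proof of Theorem 3.2

Let $Z_i\subseteq\mathbb R^m$ be the graph of $f_i$, and put $W=T+N$. Let $\Gamma$ be the set of tuples $(z_1,\dots,z_N,b_1,\dots,b_N)$ with $z_i\in\mathbb R^m$, where $b_i=1$ if $z_i\in Z_i$ and $b_i=0$ otherwise.

To compute the $b_i$ from $z_i=(x_i,y_i)$, replace any $x_i\notin X$ by a fixed point of $X$, run the verifier, and compare. The verifier has at most $3^T$ paths, and each contributes $O(W)$ constraints of bounded arity and complexity. So $\Gamma$ has weight $O(W)$. Adding one constraint for each index, and projecting, gives the following.

> (∗) Let $I$ be a set of indices. For $i\in I$, let $E_i$ be a Boolean combination of $Z_i$ and two sets of complexity at most $K_i$. If $\sum_{i\in I}\log K_i=O(W)$, then $\prod_{i\in I}E_i$ has weight $O(W)$.

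We prove, for $j=m,m-1,\dots,-1$, that there are sets $S_i$ with
$$\dim(Z_i\,\triangle\,S_i)\le j,\qquad\sum_i\log\operatorname{cx}(S_i)=O(W).$$
For $j=m$ take $S_i=\emptyset$. The case $j=-1$ is the theorem.

Suppose the claim holds for some $j\ge0$, and put $E_i=Z_i\triangle S_i$. Indices with $\dim E_i<j$ need no change, so we discard them.

Apply Lemma 3.4 with $E=E'=\prod E_i$. Since $V(\prod E_i)=\prod V(E_i)$, (∗) and (F5) give $\sum\log\deg V(E_i)=O(W)$. Let $U_i$ be the set of real points of $V(E_i)$. Then
$$\dim U_i=j,\qquad\dim(E_i\setminus U_i)<j,\qquad\sum\log\operatorname{cx}(U_i)=O(W).$$

Next let $B_i=\overline{U_i\cap E_i}\cap\overline{U_i\setminus E_i}$ be the boundary of $E_i$ within $U_i$. By (F4), $\dim B_i<j$. Apply Lemma 3.4 to $\prod(U_i\cap E_i)$ and $\prod(U_i\setminus E_i)$, taken over the indices for which $B_i$ is nonempty of dimension $j-1$. For these indices let $U_i'$ be the set of real points of $V(B_i)$. For the others let $U_i'=\emptyset$. As before, $\sum\log\operatorname{cx}(U_i')=O(W)$. Moreover, $B_i\setminus U_i'$ is empty or has dimension at most $j-2$.

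Apply (F3) to $U_i$ and $U_i'$, and let $\Omega\subseteq U_i$ be a cell of dimension $j$. It misses $U_i'$, so $\Omega\setminus B_i$ is connected by (F4). Hence $\Omega\setminus B_i$ is either contained in $E_i$ or disjoint from it. Let $T_i$ be the union of the cells of the first kind. Then $\dim(E_i\triangle T_i)<j$ and $\sum\log\operatorname{cx}(T_i)=O(W)$. Replacing $S_i$ by $S_i\triangle T_i$ completes the step. There are only $m+1$ steps, so the constants stay bounded. ∎

**Corollary 3.5.** *Fix a semialgebraic set action and a finite set of primitives. Suppose its windowed recurrence of length $n$ on $N$ letters has an algorithm of cost $T$. Then for every word of length $N$,*
$$\sum_{p=0}^{N-n}\log\operatorname{cx}(F_{p,p+n})\le C\,(T+N).$$

*Proof.* Treat the letters as constants and apply Theorem 3.2. ∎

## 4 Representations of Function Composition

The following is the notion of [1, Ch. 7], with the added requirement that the data and procedures have fixed size.

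**Definition 4.1 (Finite-Dimensional Representation).** A *finite-dimensional representation of function composition* consists of a subset $\Lambda$ of some $\mathbb R^e$ and maps
$$\lambda\colon A\to\Lambda,\qquad *\colon\Lambda\times\Lambda\to\Lambda,\qquad\bullet\colon\Lambda\times X\to X.$$
These must be restrictions of semialgebraic functions, and satisfy
$$\lambda(a)\bullet x=a\bullet x,\qquad\lambda_1\bullet(\lambda_2\bullet x)=(\lambda_1*\lambda_2)\bullet x .$$
The set $\Lambda$ itself need not be semialgebraic, since no algorithm tests membership in it.

We call an action *bounded* if the complexities of all its composites have a common bound.

**Lemma 4.2 (Codes).** *For each $K$ there is a semialgebraic set of codes, and a semialgebraic function* `apply`*, under which the codes correspond bijectively to the functions $X\to X$ of complexity at most $K$. For each $r$ there is a semialgebraic function* `merge` *that takes $r$ codes and returns the code of their composite, or reports failure if the composite has complexity greater than $K$.*

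*Proof.* A description of complexity $K$ consists of a bounded list of coefficients and one of finitely many sets of sign vectors. The statements "this description defines a function $X\to X$" and "these two descriptions define the same function" are first order. By (F6) we can select one description of each function, and these are the codes. The graphs of `apply` and `merge` are then first-order definable, and hence semialgebraic. ∎

For the same reason, once $K$ is large enough, the map `lift` that sends $a$ to the code of $\operatorname{Left}_a$ is semialgebraic. So is the test of whether a coded function meets a given smaller complexity bound.

**Lemma 4.3.** *A semialgebraic set action has a finite-dimensional representation if and only if it is bounded. In that case $*$ may be chosen associative.*

*Proof.* Given a representation, each composite is obtained by substituting constants into one semialgebraic function, so the action is bounded. Conversely, given a bound $K$, let $\Lambda$ be the set of codes of composites, and use `lift`, `merge` and `apply`. Codes are unique, so `merge` is associative on $\Lambda$. ∎

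**Theorem 4.4 (Converse to the Meta-Algorithm).** *Assume $\bullet$ is a semialgebraic set action, and $\operatorname{Left}_s$ is a bijection for at least one letter $s$. Then the following are equivalent.*

1. *The action has constant cost.*
2. *The action is bounded.*
3. *The action has a finite-dimensional representation of function composition.*
4. *Its windowed recurrences have a deterministic streaming algorithm that takes a bounded number of steps for each output, independently of $n$.*

*Proof.* Lemma 4.3 gives 2 ⇔ 3. For 3 ⇒ 4, use the meta-algorithm of [1, Ch. 8] with the DEW algorithm of [1, Ch. 4]. This takes one `lift`, at most three compositions and one `apply` for each output. The implication 4 ⇒ 1 is immediate.

Assume 1, and let $S=\operatorname{Left}_s$. Apply Corollary 3.5 to the word $s^{2n}$ with window length $n$. All $n+1$ composites equal $S^n$, so the powers of $S$ have bounded complexity. So do their inverses, whose graphs are obtained by exchanging coordinates.

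Now let $w$ be any word, of length $n$ and with composite $F$. Apply Corollary 3.5 to $s^nws^n$ with window length $2n$. The $n+1$ composites are $S^i\circ F\circ S^{n-i}$. One of them, say $G$, has complexity bounded independently of $w$. By (F2), so does $F=S^{-i}\circ G\circ S^{i-n}$. ∎

**Remark.** Condition 3 also makes the algorithms of [1, Chs. 11–14] available. Under the hypothesis of the theorem, constant cost therefore implies an algorithm with $O(\log n)$ vector operations, and hence one of parallel depth $O(\log n)$.

Independent initial values were essential in Corollary 3.5. When the action is invertible, the data can be made to supply them.

**Theorem 4.5 (Other Initial Values).** *Assume $\bullet$ is a semialgebraic set action and every $\operatorname{Left}_a$ is a bijection. Consider either of the following problems.*

*(a) The windowed recurrence with every $x_i$ equal to one fixed point $x_*$. Here we assume there is an $\ell\ge1$ such that every point of $X$ is reached from $x_*$ by a word of length $\ell$.*

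*(b) The sliding window product $a_i\bullet(a_{i-1}\bullet(\cdots\bullet a_{i-n+1}))$, where $A=X$.*

*The problem has algorithms of cost $O(N)$, uniformly in $n$, if and only if the action has a finite-dimensional representation.*

*Proof.* The "if" direction is the meta-algorithm. For the converse, put $\ell=1$ in case (b). Write words with the oldest letter first, and call the output belonging to a word its *value*. Fix a letter $s$, and let $S=\operatorname{Left}_s$.

Let $w$ be a word of length $M$ with composite $F$. Given words $u_1,\dots,u_M$ of length $\ell$, let $z_i$ be the value of $u_i\cdots u_M$. Every tuple $(z_i)\in X^M$ arises in this way: choose $u_M,u_{M-1},\dots$ in turn, using bijectivity.

Run the algorithm on $u_1\cdots u_Ms^{\ell M}$ with window length $\ell M$. Run it again on $u_1\cdots u_Mws^{\ell M}$ with window length $\ell M+M$. The windows that begin at $u_i$ have values $S^{\ell(i-1)}(z_i)$ and $S^{\ell(i-1)}(F(z_i))$ respectively.

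A verifier can therefore guess the $u_i$, check that the first run returns its inputs, and output the results of the second run. In $O(M)$ steps it evaluates the functions
$$G_i=S^{\ell(i-1)}\circ F\circ S^{-\ell(i-1)},\qquad 1\le i\le M,$$
at independent arguments. By Theorem 3.2, some $G_i$ has complexity bounded independently of $w$. Taking $w=s^M$ shows that the powers of $S$ have bounded complexity. By (F2), so does every $F$, and Lemma 4.3 applies. ∎

## 5 A New Algorithm: The Hub Algorithm

We now drop all invertibility assumptions. Complicated composites can then be too rare to affect the total cost, as Counter-Example 6.4 will show.

**Definition 5.1 (Mostly Bounded).** An action is *mostly bounded* if for every $\varepsilon>0$ there is a $K$ with the following property. In every word, of any length $L$, at most $\varepsilon L^2$ pairs $p<q$ have $\operatorname{cx}(F_{p,q})>K$.

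**Theorem 5.2 (Characterization of Constant Cost).** *A semialgebraic set action has constant cost, in the zero-error randomized sense of Definition 2.3, if and only if it is mostly bounded.*

*Proof of necessity.* Apply Corollary 3.5 with $N=L$, and sum over $n=1,\dots,L$. This gives $\sum_{p<q}\log\operatorname{cx}(F_{p,q})=O(L^2)$. So only $O(L^2/\log K)$ pairs have complexity greater than $K$. ∎

The rest of this section proves sufficiency. Two Stacks passes many windows through one cut point. For us an arbitrary cut point will not do, because all long composites that end there may be complicated. We instead find good cut points at every scale by sampling.

### 5.1 Hubs and Links

Assume the action is mostly bounded, and set
$$\delta=10^{-7},\qquad\gamma=56\delta,\qquad\varepsilon=\delta/10^4,\qquad r=2^{35}.$$
Take $K$ from Definition 5.1, enlarged so that it also bounds all composites of at most $r$ letters. Let $K'\ge K$ bound the complexity of a composite of two functions of complexity at most $K$. We use codes for complexity $K'$, and merges of at most $r$ codes. Extend the input word in both directions by a fixed letter.

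Call a pair $(p,q)$ *simple* if $\operatorname{cx}(F_{p,q})\le K$. Call it *derivable* if its code can be obtained from the codes of single letters by successful merges of consecutive stretches. In an interval of length $L$, all derivable pairs and their codes can be found in $O(L^{r+1})$ steps, by trying every subdivision of every pair in order of length. We call this *exhaustive search*.

**Definition 5.3 (Sound Position).** The *partners* of a position $h$ at level $k$ are the $16\cdot2^k$ positions $p$ with $0<|p-h|\le8\cdot2^k$. We say $h$ is *sound at level $k$* if all but at most $\delta2^k$ of its partners form a simple, derivable pair with it.

Soundness depends only on the word. At levels $k\le32$ every position is sound.

The *block* $(k,j)$ is the set of positions $j2^k\le p<(j+1)2^k$. We will choose one position in each block, called its *hub*. A hub is sound if it is sound at its own level. Every position is a hub of level 0.

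The *right parent* of the hub of $(k,j)$ is the hub of $(k+1,\lfloor j/2\rfloor+2)$. Its *left parent* is the hub of $(k+1,\lfloor j/2\rfloor-2)$. Each kind of parent defines a binary forest. In either forest, a hub of level $k$ has $2^k$ leaves, all at distance less than $6\cdot2^k$ from it.

A *link of level $k$* joins a hub of level $k$ to one of its children, or to a hub of level $k$ whose index differs by 2 or 3. Its length lies strictly between $2^k$ and $4\cdot2^k$. We will store the code of every derivable link.

**Lemma 5.4.** *A link between sound hubs is derivable.*

*Proof.* At least $2^k$ positions lie between the two hubs, and each is a partner of both. All but $2\delta2^k$ of them form simple, derivable pairs with both. Merge the two pairs at any such position. ∎

### 5.2 Routes

Let $p=u_0,u_1,\dots,u_m$ be a chain of right parents. The *right route* of $p$ to level $m$ cuts the stretch from $p$ to $u_m$ into *pieces*, each of which has a code. It is built from the top down, starting with the link $(u_{m-1},u_m)$ as the current piece.

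Suppose the current piece is $(u_j,a)$. We call $a$ its *anchor*. Try to merge the link $(u_{j-1},u_j)$ into it.

- If the merge succeeds, the current piece becomes $(u_{j-1},a)$.
- If it fails, the route *breaks at* $u_{j-1}$. We close the current piece and start a new one, equal to the link, with anchor $u_j$.

If we ever need a link that has no code, we close the current piece and cover the rest of the stretch by single letters. A break at $u_{j-1}$ is *clean* if $u_{j-1},\dots,u_m$ are all sound. Left routes are the mirror image.

**Lemma 5.5.** *In either forest, among the $2^m$ leaves of a hub of level $m$, at most $\gamma^t2^m$ have routes to that hub with $t$ or more clean breaks.*

*Proof.* We treat right routes. Let $a$ be a sound hub of level $k$. Let $B$ be the set of its partners that do not form a simple pair with it, so that $|B|\le\delta2^k$. Call a descendant $v$ of $a$ *far from $a$* if $v$ is sound and $\operatorname{cx}(F_{v,a})>K'$.

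Suppose $v$ is far from $a$ and has level $j$. At least half of the positions $p\in(v,v+2^j]$ make $(v,p)$ simple. By the choice of $K'$, all these positions lie in $B$. So $B$ has density at least $1/14$ in the interval $(v-6\cdot2^j,\,v+2^j]$, and this interval contains the leaves of $v$.

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the descendants far from $a$ have at most $28|B|\le28\delta2^k$ leaves altogether.

A clean break at $v$ makes $v$ far from the current anchor. Taking $a=u_m$ proves the case $t=1$. Next, the route down to a hub $v$ of level $j$ is the same for all leaves of $v$. After a clean break at $v$, the anchor is sound and has level $j+1$. So at most $28\delta2^{j+1}=\gamma2^j$ of the $2^j$ leaves of $v$ have a further clean break. The lemma follows by induction on $t$. ∎

If $q-p\ge16\cdot2^m$, the *level $m$ path* from $p$ to $q$ has three parts:

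1. the right route of $p$ to level $m$;
2. a sequence of links between hubs of level $m$;
3. the left route of $q$ to level $m$.

The middle part exists because the two routes end at hubs whose indices differ by at least 2. A middle link without a code is replaced by its letters.

A *quick merge* of $(p,q)$ merges the pieces of this path if there are at most $r$ of them, and fails otherwise. It takes $O(m+1)$ steps.

### 5.3 Finding Sound Hubs

Let $I$ be a block of level $k>32$, and put $m=k-32$. Assume that the hubs of lower levels have been chosen, and their derivable links coded.

Call a position *accessible* if each of its four routes, left and right to levels $m$ and $m+1$, has at most two pieces. Say that a partner of $h$ *passes* if its distance from $h$ is at least $16\cdot2^m$ and the level $m$ quick merge of the pair returns the code of a simple pair.

Call $I$ *healthy* if, for each $1\le j\le m+1$, at most $2^{k-2j-40}$ hubs of level $j$ within distance $10\cdot2^k$ of $I$ are unsound. This forces all such hubs of level $m$ to be sound.

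**Lemma 5.6.** *If $I$ is healthy, then at least half of its positions are accessible and have at most $\delta2^k/2$ partners that do not pass.*

*Proof.* Consider the $17\cdot2^k$ positions within distance $8\cdot2^k$ of $I$. If one of them is inaccessible, then one of its four routes meets an unsound hub or has two clean breaks.

For each kind of route, unsound hubs account for at most $\sum_{j\ge1}2^{k-2j-40}\,2^j\le2^{k-40}$ positions. The trees involved have at most $18\cdot2^k$ leaves in total. By Lemma 5.5, the number of inaccessible positions is therefore at most
$$4\,(2^{-40}+18\gamma^2)\,2^k\le\delta2^k/8 .$$

The region contains at most $289\,\varepsilon4^k$ pairs that are not simple. By Markov's inequality, at least three quarters of the positions $h\in I$ lie in at most $2312\,\varepsilon2^k\le\delta2^k/4$ such pairs. Also, fewer than $32\cdot2^m\le\delta2^k/8$ partners of any $h$ are too close to pass.

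Suppose $h$ is accessible, and a partner is accessible, far enough away, and forms a simple pair with $h$. The middle links of their path have codes, by Lemma 5.4. So the path has at most $2^{34}+5\le r$ pieces, and the partner passes. Adding the three exceptional counts proves the lemma. ∎

**Corollary 5.7.** *Every block contains a sound position.*

*Proof.* Use induction on the level. Choose sound hubs at all lower levels, and code their links. Then the block is healthy, and the positions given by Lemma 5.6 are sound. ∎

### 5.4 The Algorithm

For $n<16$ we use the naive algorithm. Otherwise define $k_*$ by $16\cdot2^{k_*}\le n<32\cdot2^{k_*}$. The constant $C_1$ is chosen below.

**Algorithm 5.8 (Hub Algorithm).** Perform Steps 1 and 2 for $k=0,1,\dots,k_*$, and then Step 3.

**Step 1.** Choose a hub in each block of level $k$. If $k\le32$, choose any position. Otherwise make up to $C_1k$ trials. In each trial, draw a random position $h$ of the block and $C_1k$ independent random partners of $h$. Accept $h$ if it is accessible and at most a fraction $3\delta/64$ of the sample fails to pass. If no trial accepts, find a sound position by exhaustive search.

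**Step 2.** Code the derivable links of level $k$. If $k>32$, first try a quick merge at level $k-32$. If that fails, or if $k\le32$, use exhaustive search.

**Step 3.** Build all routes to level $k_*$ by traversing both forests from the top, sharing the lists of closed pieces. For each window, apply the pieces of its level $k_*$ path, in order, to its initial value.

Work at level $k$ consults only data within distance $O(2^k)$. So only blocks within distance $O(n)$ of $[0,N]$ are needed, and there are $O(N/2^k)$ of these at level $k$. Every stored code is correct, so the output is correct whatever the coins show.

### 5.5 Complexity of the Hub Algorithm

*Proof of sufficiency in Theorem 5.2.* Put $b=12(r+1)$. An unsound position has more than a fraction $4\delta/64$ of partners that do not pass. The positions of Lemma 5.6 have at most a fraction $2\delta/64$. By Hoeffding's inequality, we can choose $C_1$ so that the following hold at level $k$, conditionally on all earlier choices.

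1. The chosen hub is unsound with probability at most $2^{-bk}$.
2. In a healthy block, no trial accepts with probability at most $2^{-bk}$.

We next bound the probability that a block of level $k$ is unhealthy. Its neighborhood contains $21\cdot2^{k-j}$ blocks of level $j$. Put $t=\lfloor2^{k-2j-40}\rfloor+1$. By 1, the probability that $t$ of their hubs are unsound is at most
$$\binom{21\cdot2^{k-j}}{t}2^{-bjt}\le\bigl(21e\,2^{j+40-bj}\bigr)^t\le2^{-bjt/2}.$$
For large $k$ we have $jt\ge k/3$, since either $j\ge k/3$ or $t>2^{k/3-40}$. So a block is unhealthy with probability $O(k2^{-bk/6})$.

For $k>33$, Step 1 uses exhaustive search only if no trial accepts. Step 2 uses it only if an endpoint of the link is unsound, was found by exhaustive search, or lies in an unhealthy block. Each of these events has probability $O(k2^{-2(r+1)k})$, while an exhaustive search costs $O(2^{(r+1)k})$. The trials themselves cost $O(k^3)$ for each block. The expected cost of Steps 1 and 2 is therefore
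$$\sum_kO\bigl((k+1)^3N/2^k\bigr)=O(N).$$

In Step 3, building the routes costs $O(1)$ for each hub. It remains to count the pieces that are applied. Each route is used by at most one window.

- By Lemma 5.5, the total number of clean breaks is $O(N)$. A route without unsound hubs has at most one more piece than it has clean breaks.
- If the highest unsound hub of a route has level $j$, there are at most $12\cdot2^j$ additional pieces. Their expected number is at most $\sum_j12\cdot2^{j-bj}=O(1)$.
- The middle part of a path has $O(1)$ links. Each is replaced by its $O(2^{k_*})$ letters with probability $O(2^{-bk_*})$.

So the expected total is $O(N)$. ∎

## 6 Examples and Counter-Examples

We use one observation. Suppose the graph of a function $\mathbb R\to\mathbb R$ has complexity $K$ and contains segments of $t$ distinct lines. Each line must divide one of the nonzero defining polynomials, so $K^2\ge t$. In the first three examples we take $N\ge2n$.

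**Example 6.1 (Sum of Max).** Counter-Example 33 of [1] is
$$a\bullet(z,x)=(\max(a,z),\ x+\max(a,z)).$$
Take $a_i=i$. The second component of $F_{p,p+n}(z,0)$ is $\sum_{i=p+1}^{p+n}\max(i,z)$, which has $n+1$ different slopes. By (F2), every window has complexity $n^{\Omega(1)}$. By Corollary 3.5, every algorithm has cost $\Omega(N\log n)$.

**Example 6.2 (Max of a Linear Recurrence).** Counter-Example 34 of [1] is
$$(m,a)\bullet(z,x)=(mz+a,\ \max(mz+a,x)).$$
Put $l_i(z)=(i+1)z-i^2$, and let the $i$-th letter be the affine map $l_i\circ l_{i-1}^{-1}$. The second component of $F_{p,p+n}(l_p(z),0)$ is $\max(0,l_{p+1}(z),\dots,l_{p+n}(z))$. Each $l_i$ is the unique maximum at $z=2i$. So the cost is again $\Omega(N\log n)$.

**Example 6.3 (Absolute Values).** Let $(m,a)\bullet x=|mx+a|$. The graph of the $n$-th iterate of $x\mapsto|2x-1|$ contains segments of $2^n$ distinct lines. So the cost is $\Omega(Nn)$, and the naive algorithm is optimal up to a constant factor.

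**Counter-Example 6.4 (Constant Cost Without a Representation).** Let $A=\{(t,u):t\ge0,\ u\ge1\}$ and $X=(A\times\mathbb R)\cup\{\text{undefined}\}$. For $a=(t,u)$, define
$$a\bullet(a,y)=\begin{cases}((t+1,u),\ y)&\text{if }t<u,\\ ((0,2u),\ y^2)&\text{if }t\ge u,\end{cases}$$
and let $a$ send every other state to undefined.

A *run* is a maximal stretch of a word in which each letter is the one produced by its predecessor. A composite that is not contained in a run is constant. A composite inside a run, with $e$ squarings, acts as $y\mapsto y^{2^e}$ on one line and is undefined elsewhere. Its complexity is at least $2^e$, and is bounded in terms of $e$. By Lemma 4.3 there is no finite-dimensional representation.

Now consider a run of length $\ell$ that starts at $(t,u)$ and has $M\ge e\ge2$ squarings. The $i$-th squaring occurs within the first $3\cdot2^iu$ letters, and $\ell\ge2^{M-1}u$. A stretch with at least $e$ squarings must therefore begin within the first $12\cdot2^{-e}\ell$ letters. Summing over runs, a word of length $L$ has at most $12\cdot2^{-e}L^2$ such stretches.

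So the action is mostly bounded, and has constant cost by Theorem 5.2. Thus the hypothesis of Theorem 4.4 cannot simply be dropped.

## 7 Related Work and References

Windowed recurrences, representations of function composition, the meta-algorithm and DEW are due to Maslen and Rockmore [1]. Earlier constant-time algorithms for associative operations are due to Tangwongsan, Hirzel and Schneider [5]. Ganardi, Jachiet, Lohrey and Schwentick [6] study low-latency sliding windows for formal languages. Searching for a family closed under composition is an established way to parallelize a recurrence; see Fisher and Ghuloum [7], and more recently Farsang et al. [8]. Choosing one representative of each function to obtain an associative operation appears in Gibbons [9] and in [1, Ch. 7]. Lemma 4.2 makes that choice semialgebraic.

The closest precursors of Theorem 3.2 are Strassen's degree bound [10] and Ben-Or's bound by connected components [11]; see also Gabrielov and Vorobjov [12]. Bounds like those of Examples 6.1–6.3 are within reach of those methods. What the converse needs in addition is control of the entire description of a function, including its lower-dimensional parts. Kung [13] used degree growth to limit the parallel speedup of rational recurrences.

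The deformation in Lemma 3.4 adapts the critical point method of real algebraic geometry [2]. Lemma 5.5 is modeled on the stopping-time argument of John and Nirenberg [14]. The sampling of hubs resembles Indyk's search for an approximate median in a metric space [15].

Three questions are left open: whether randomness is needed in Theorem 5.2, what happens with a fixed initial value outside the hypotheses of Theorem 4.5, and what happens for recurrences involving the exponential function.
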